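\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\g}{\gamma}
\newcommand{\ep}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Pointwise optimality conditions and regularity of optimal controls for Stokes--Cahn--Hilliard--Oono equations with H\"older continuous bounds enclosing zero}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the optimal control of the Stokes--Cahn--Hilliard--Oono equations with quartic potential by a divergence-free force under box constraints, in a smooth bounded domain of dimension two or three. The known first-order condition is a nonlocal variational inequality. We assume that the bounds strictly enclose zero and have H\"older regularity of order $\sigma$ in space, both uniformly in time. We prove that the inequality is then equivalent to a pointwise system containing an additional pressure of bounded variation. If the control cost is positive, every locally optimal control has spatial Besov regularity of order $\sigma/2$ up to the boundary, where $\sigma\le1$ in three dimensions and $\sigma\le2$ in two. For $\sigma=2$ in two dimensions it lies in $W^{1,p}$ for all finite $p$, at almost every time. In convex planar domains with spatially constant bounds, the pressure can be chosen in $H^1$. Examples show that the exponent $\sigma/2$ cannot be raised, and that a $W^{1,1}$ pressure need not exist even for smooth bounds.
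\end{abstract}

\section{Introduction}
We consider a mixture of two incompressible fluids in a smooth bounded domain $\Omega\subset\mathbb R^n$, $n=2,3$, which is steered by a solenoidal body force $\theta$. Put $Q=(0,T)\times\Omega$, and let $\cH$ be the space of square integrable divergence-free fields that are tangent to $\partial\Omega$. The control problem $\mathcal{(OP)}$ is to minimize
\begin{equation}
J(\theta)=\frac12\int_Q|v-v_d|^2+\frac12\int_Q|u-u_d|^2+\frac\beta2\int_Q|\theta|^2
\end{equation}
over the set
\[
\Uad=\{\theta\in L^2(0,T;\cH):\ \theta_{min}\le\theta\le\theta_{max}\ \text{a.e. in }Q\},
\]
subject to the state system $\mathcal{(P)}$:
\begin{subequations}
\begin{align}
\partial_tv-\mu\Delta v+\nabla p&=-\lambda u\nabla w+\theta,\qquad\nabla\cdot v=0&&\text{in }Q,\\
\partial_tu+v\cdot\nabla u+\alpha u&=\Delta w,\qquad w=-\Delta u+f(u)&&\text{in }Q,\\
v=0,\qquad\nabla u\cdot\vec n&=\nabla w\cdot\vec n=0&&\text{on }(0,T)\times\partial\Omega,\\
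v(0)=v_0,\qquad u(0)&=u_0&&\text{in }\Omega.
\end{align}
\end{subequations}
Inequalities between vectors are read componentwise. The unknowns are the velocity $v$, the order parameter $u$ and the chemical potential $w$. We take $f=F'$ with $F(u)=\frac14(u^2-1)^2$. The term $\alpha u$, which goes back to \cite{OP}, accounts for long range interactions.

In \cite{Kundu}, Kundu introduced $\mathcal{(OP)}$ with $\beta>0$. He obtained the existence of optimal controls, the differentiability of the control to state operator and the necessary condition
\begin{equation}\label{VI}
\int_Q(\g_1+\beta\hat\theta)\cdot(\theta-\hat\theta)\ge0\qquad\text{for all }\theta\in\Uad,
\end{equation}
where $\g_1$ is the adjoint velocity. The estimates there are carried out for $\mu>\lambda$. In \cite{CGRS}, a Cahn--Hilliard--Oono system without flow is controlled through its mass term. Solenoidal controls for nonlocal Cahn--Hilliard models are studied in \cite{RS,FRS,PS}, where variational inequalities of the type \eqref{VI} are derived. For a recent Brinkman--Cahn--Hilliard control problem, see \cite{CGSS}.

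For $\beta>0$, condition \eqref{VI} says that $\hat\theta$ is the $L^2$ projection of $-\g_1/\beta$ onto $\Uad$. Under box constraints alone this projection would be a truncation, and the control would inherit $H^1$ regularity from the adjoint state and the bounds. Truncation does not preserve the divergence, however. The projection onto $\Uad$ is nonlocal, and the usual pointwise formula is false (Remark \ref{rem:false}). We find the formula that replaces it, and we determine how much regularity the control has.

We first prove \eqref{VI} for all $\mu,\lambda>0$ and $\alpha,\beta\ge0$ (Theorem \ref{thm:adj}). The main results need one hypothesis that is not made in \cite{Kundu}: uniformly in time, the bounds strictly enclose zero and have H\"older regularity of some order $\sigma\in(0,2]$ in space. They are as follows.
\begin{enumerate}
\item For $n=2,3$, \eqref{VI} is equivalent to a pointwise complementarity system with a \emph{control pressure} $\pi(t)\in BV(\Omega)$ (Theorem \ref{thm:point}). The system covers the singular part of $D\pi$ as well. For $\beta>0$ its absolutely continuous part reads
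\begin{equation}\label{formula}
\hat\theta=\max\Big\{\theta_{min},\min\Big\{-\frac{\g_1+\nabla\pi}{\beta},\theta_{max}\Big\}\Big\}.
\end{equation}
\item If $\beta>0$, then $\hat\theta(t)$ is bounded in $B^{\sigma/2}_{2,\infty}(\Omega)$, provided that $\sigma\le1$, or that $n=2$ and $\sigma<2$. If $n=2$ and $\sigma=2$, then $\hat\theta\in L^\infty(0,T;H^1)\cap L^2(0,T;W^{1,p})$ for all $p<\infty$ (Theorem \ref{thm:reg}). The domain need not be convex or simply connected.
\item If $n=2$, $\Omega$ is convex and the bounds do not depend on $x$, then one can take $\pi\in L^\infty(0,T;H^1(\Omega))$ (Theorem \ref{thm:press}).
\item In every domain, the exponent $\sigma/2$ in item 2 cannot be raised, and $BV$ in item 1 cannot be replaced by $W^{1,1}$, even for smooth bounds (Theorem \ref{thm:sharp}).
\end{enumerate}

Several ideas come from outside control theory. The duality between bounded divergence-free fields and $BV$ functions is classical in plasticity and in continuous maximal flow problems \cite{Anz,KT,Strang}, and Lebesgue points of such fields are studied in \cite{CGN}. Obtaining fractional regularity by comparing the energy of a minimizer with that of its shifts is the method of \cite{Sav}; see \cite{Knees} for plasticity. In the plane, \eqref{VI} becomes a problem with a gradient constraint. For it we follow the resolvent scheme of Brezis and Stampacchia \cite{BS} and its extension to nonconvex domains by Gerhardt \cite{Ger}, to whom, as far as we know, the addition of a bounded monotone term is due. Variable Euclidean bounds and smooth strictly convex constraints are treated in \cite{Wil,Jen}. In \cite{Saf}, Safdari allows nonsmooth constraints that do not depend on $x$, for problems that reduce to a double obstacle problem. Our constraint is an $x$-dependent rectangle and the right-hand side is a general $L^p$ function, so that this reduction is not available. Item 3 is a counterpart, for rectangles, of the $L^p$ bounds for transport densities in \cite{DEP,DS}. We prove it by successive one-dimensional projections.

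Section 2 treats the state system. Section 3 derives \eqref{VI} and then proves the four results in the order above.

\section{Well-posedness of $\mathcal{(P)}$}
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the inner product of $L^2(\Omega)$, also for vector fields. Let $\cV=\cH\cap H^1_0(\Omega)^n$, let $A:\cV\to\cV^*$ be the Stokes operator, and let $H^k_N=\{u\in H^k(\Omega):\nabla u\cdot\vec n=0\}$ for $k=2,3$. Recall from \cite{Temam} that $\cH^\perp=\nabla H^1(\Omega)$ in $L^2(\Omega)^n$. Thus a field belongs to $\cH$ exactly when its extension by zero is divergence free in $\mathbb R^n$. We abbreviate $L^q(0,T;Z)$ to $L^q(Z)$ and set
\begin{gather*}
X_1=L^2(\cV)\cap H^1(0,T;\cV^*),\qquad X_2=L^2(H^3_N)\cap H^1(0,T;H^1(\Omega)^*),\\
X=X_1\times X_2,\qquad Y=L^2(\cV^*)\times L^2(H^1(\Omega)^*)\times\cH\times H^1(\Omega).
\end{gather*}
Interpolation and the Sobolev embeddings give $X_1\hookrightarrow C([0,T];\cH)$ and
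\begin{equation}\label{emb}
X_2\hookrightarrow C([0,T];H^1)\cap L^4(H^2)\cap L^2(W^{1,\infty}),\qquad H^2\hookrightarrow L^\infty\cap W^{1,6}.
\end{equation}
Our assumptions are the following.
\begin{enumerate}
\item[(A1)] $\mu,\lambda>0$, $\alpha,\beta\ge0$, $v_0\in\cH$, $u_0\in H^1(\Omega)$, $v_d\in L^2(Q)^n$ and $u_d\in L^2(Q)$.
\item[(A2)] $\theta_{min},\theta_{max}\in L^\infty(Q)^n$ and $\Uad\ne\emptyset$.
\item[(A3)] There are $\sigma\in(0,2]$ and $\delta,M>0$ such that, for a.e.\ $t$, we have $\theta_{min}(t)\le-\delta$ and $\theta_{max}(t)\ge\delta$, and all components of both bounds have norm at most $M$ in $\Lambda^\sigma(\overline\Omega)$.
\end{enumerate}
Here $\Lambda^\sigma=C^{0,\sigma}$ for $\sigma\le1$ and $\Lambda^\sigma=C^{1,\sigma-1}$ for $1<\sigma\le2$. Assumption (A3) is first used in Section \ref{sec:point}.

\subsection{Weak solution and a linear estimate}
For $(v,u)\in X$ put $w=-\Delta u+f(u)$ and
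\begin{align*}
\cE_1(v,u)&=\partial_tv+\mu Av+\lambda u\nabla w,\\
\langle\cE_2(v,u),\phi\rangle&=\langle\partial_tu,\phi\rangle+\alpha(u,\phi)+(\nabla w-uv,\nabla\phi),\qquad\phi\in H^1(\Omega).
\end{align*}
By \eqref{emb} and H\"older's inequality, $w\in L^2(H^1)$, $u\nabla w\in L^2(L^{3/2})$ and $uv\in L^2(L^3)$, and $\cE(v,u)=(\cE_1,\cE_2,v(0),u(0))$ is a continuous polynomial map from $X$ to $Y$.

\begin{definition}
A pair $(v,u)\in X$ is a weak solution of $\mathcal{(P)}$ if $\cE(v,u)=(\theta,0,v_0,u_0)$.
\end{definition}

Let coefficients $(\hat v,\hat u)\in X$, $\hat w\in L^2(H^1)$ and $c\in L^2(L^\infty\cap W^{1,3})$ be given. For $\varphi=(\varphi_1,\varphi_2)\in X$ put $\varphi_3=-\Delta\varphi_2+c\varphi_2$ and
\begin{align*}
\cL_1\varphi&=\partial_t\varphi_1+\mu A\varphi_1+\lambda(\varphi_2\nabla\hat w+\hat u\nabla\varphi_3),\\
\langle\cL_2\varphi,\phi\rangle&=\langle\partial_t\varphi_2,\phi\rangle+\alpha(\varphi_2,\phi)+(\nabla\varphi_3-\varphi_2\hat v-\hat u\varphi_1,\nabla\phi).
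\end{align*}

\begin{lemma}\label{lem:lin}
Under (A1), $\cL\varphi=(\cL_1\varphi,\cL_2\varphi,\varphi_1(0),\varphi_2(0))$ is an isomorphism from $X$ onto $Y$.
\end{lemma}
\begin{proof}
Let $y=\|\varphi_1\|^2+\|\varphi_2\|_{H^1}^2$. We denote by $m$ functions in $L^2(0,T)$ that do not depend on $\varphi$. H\"older's inequality gives
\begin{gather*}
\|\nabla(c\varphi_2)\|+\|\varphi_2\hat v\|+\|\hat u\varphi_1\|+\|\varphi_2\nabla\hat w\|_{\cV^*}\le my^{1/2},\\
\|\hat u\nabla\varphi_3\|_{\cV^*}\le C\|\hat u\|_{H^1}\|\nabla\varphi_3\|\le C\|\nabla\Delta\varphi_2\|+my^{1/2}.
\end{gather*}
In particular $\cL$ is bounded. Testing $\cL_2\varphi$ with $\varphi_2-\Delta\varphi_2$ and $\cL_1\varphi$ with $\varphi_1$, we find
\begin{align*}
\frac d{dt}\|\varphi_2\|_{H^1}^2+\|\nabla\Delta\varphi_2\|^2&\le m^2y+C\|\cL_2\varphi\|^2_{(H^1)^*},\\
\frac d{dt}\|\varphi_1\|^2+\mu\|\nabla\varphi_1\|^2&\le C_*\|\nabla\Delta\varphi_2\|^2+m^2y+C\|\cL_1\varphi\|_{\cV^*}^2.
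\end{align*}
Add $C_*+1$ times the first inequality to the second. Gronwall's lemma, elliptic regularity and comparison in the equations yield $\|\varphi\|_X\le C\|\cL\varphi\|_Y$. This bound is uniform when the coefficients are replaced by $s(\hat v,\hat u,\hat w,c)$ with $s\in[0,1]$. For $s=0$ the operator splits into $\partial_t+\mu A$ and $\partial_t+\Delta^2+\alpha$, and it is an isomorphism by eigenfunction expansion. The method of continuity finishes the proof.
\end{proof}

\begin{thm}\label{thm:state}
Under (A1), $\mathcal{(P)}$ has a unique weak solution $\mathcal S(\theta)$ for every $\theta\in L^2(\cH)$. The map $\mathcal S:L^2(\cH)\to X$ is of class $C^\infty$ and weakly sequentially continuous.
\end{thm}
\begin{proof}
Step 1: Uniqueness and local solvability. The derivative $D\cE(v,u)$ is the operator $\cL$ with coefficients $(v,u,w,f'(u))$. Also, $\cE(v_1,u_1)-\cE(v_2,u_2)=\cL(v_1-v_2,u_1-u_2)$ with coefficients $(v_1,u_2,w_1,u_1^2+u_1u_2+u_2^2-1)$. Both choices are allowed by \eqref{emb}. By Lemma \ref{lem:lin} and the inverse function theorem, $\cE$ is a $C^\infty$ diffeomorphism onto an open subset of $Y$.

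Step 2: A priori bound. For $u\in X_2$ we have $\langle\partial_tu,w\rangle=\frac d{dt}\int_\Omega(\frac12|\nabla u|^2+F(u))$, by density of functions that are smooth in time. Testing the equations with $v$ and $\lambda w$ therefore gives
\[
\frac d{dt}\Big(\frac12\|v\|^2+\frac\lambda2\|\nabla u\|^2+\lambda\int_\Omega F(u)\Big)+\mu\|\nabla v\|^2+\lambda\|\nabla w\|^2=(\theta,v)-\alpha\lambda(u,w).
\]
Here $(u,w)=\|\nabla u\|^2+\int_\Omega(u^4-u^2)\ge-|\Omega|/4$. So, for bounded data, $v$ is bounded in $L^\infty(\cH)\cap L^2(\cV)$, $u$ in $L^\infty(H^1)$ and $\nabla w$ in $L^2(Q)$. Then $f(u)$ is bounded in $L^\infty(L^2)$, and $w$ in $L^2(H^1)$ because $\int_\Omega w=\int_\Omega f(u)$. From $-\Delta u=w-f(u)$ we bound in turn $u$ in $L^2(H^2)$, $f(u)$ in $L^2(H^1)$ and $u$ in $L^2(H^3)$. The equations then bound $(v,u)$ in $X$.

Step 3: Conclusion. Let $(v_k,u_k)$ be solutions whose data converge weakly. Along a subsequence, $(v_k,u_k)\rightharpoonup(v,u)$ in $X$, and $u_k\to u$ in $C([0,T];L^4)$ by the Aubin--Lions--Simon lemma. Hence $w_k\rightharpoonup w$ in $L^2(H^1)$, $u_k\nabla w_k\rightharpoonup u\nabla w$ in $L^2(L^{4/3})$ and $u_kv_k\rightharpoonup uv$ in $L^2(Q)$. Thus $(v,u)$ solves the limit problem. The set of data $(\theta,v_0,u_0)$ that admit a solution is therefore closed. It is open by Step 1 and contains zero, so it is the whole space. The same limit passage and uniqueness give the weak continuity.
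\end{proof}

\section{Optimality condition}
\begin{lemma}
Under (A1) and (A2), $\mathcal{(OP)}$ has a solution.
\end{lemma}
\begin{proof}
The set $\Uad$ is nonempty, bounded, closed and convex in $L^2(\cH)$. By Theorem \ref{thm:state}, $J$ is weakly sequentially lower semicontinuous.
\end{proof}

\subsection{Study of the adjoint system}
Let $\hat\theta\in\Uad$, $(\hat v,\hat u)=\mathcal S(\hat\theta)$ and $\cL=D\cE(\hat v,\hat u)$. By Lemma \ref{lem:lin} there is exactly one pair $(\g_1,\g_2)\in L^2(\cV)\times L^2(H^1)$ such that
\begin{equation}\label{adj}
\int_0^T\big(\langle\cL_1\varphi,\g_1\rangle+\langle\cL_2\varphi,\g_2\rangle\big)\,dt=\int_Q\big((\hat v-v_d)\cdot\varphi_1+(\hat u-u_d)\varphi_2\big)
\end{equation}
for all $\varphi\in X$ with $\varphi(0)=0$. This is the weak form of the adjoint system of \cite{Kundu},
\begin{gather*}
-\partial_t\g_1-\mu\Delta\g_1+\nabla q=-\g_2\nabla\hat u+\hat v-v_d,\qquad\nabla\cdot\g_1=0,\\
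-\partial_t\g_2-\hat v\cdot\nabla\g_2+\alpha\g_2+\lambda\nabla\hat w\cdot\g_1+f'(\hat u)\g_3-\Delta\g_3=\hat u-u_d,\\
\g_3=-\Delta\g_2-\lambda\nabla\hat u\cdot\g_1,
\end{gather*}
with homogeneous boundary and terminal conditions. We shall need more regularity of $\g_1$ than the definition provides.

\begin{thm}\label{thm:adj}
Assume (A1) and (A2). For every $\hat\theta\in\Uad$,
\[
\g_1\in H^1(0,T;\cH)\cap L^2(H^2)\cap C([0,T];\cV),\qquad\g_2\in L^\infty(L^2)\cap L^2(H^2_N).
\]
If $\hat\theta$ is locally optimal, then \eqref{VI} holds.
\end{thm}
\begin{proof}
Let $R\in L^2(Q)$ and $\cL\varphi=(0,R,0,0)$. Test the two equations with $\varphi_1$ and $\varphi_2$, and put $y=\|\varphi_1\|^2+\|\varphi_2\|^2$. We have $(\varphi_2\hat v,\nabla\varphi_2)=0$ and $(\hat u\nabla\varphi_3,\varphi_1)=-(\varphi_3\nabla\hat u,\varphi_1)$. Moreover $\|\varphi_3\|\le C\|\varphi_2\|_{H^2}$, since $f'(\hat u)\in L^\infty(L^3)$. Each of the terms
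\[
(\varphi_2\nabla\hat w,\varphi_1),\quad(\varphi_3\nabla\hat u,\varphi_1),\quad(f'(\hat u)\varphi_2,\Delta\varphi_2),\quad(\hat u\varphi_1,\nabla\varphi_2)
\]
is thus bounded by $my^{1/2}\|\varphi_2\|_{H^2}$, where
\[
m=C\big(\|\nabla\hat w\|+\|\hat u\|_{W^{1,\infty}}+\|f'(\hat u)\|_{L^\infty}\big)\in L^2(0,T).
\]
Gronwall's lemma gives $\sup_ty+\|\varphi_2\|^2_{L^2(H^2)}\le C\int_0^T|(R,\varphi_2)|\,dt$. By \eqref{adj},
\[
\Big|\int_QR\g_2\Big|\le C\sup_ty^{1/2}\le C\min\big\{\|R\|_{L^1(L^2)},\|R\|_{L^2((H^2_N)^*)}\big\}.
\]
The assertion on $\g_2$ follows by duality. In particular $\g_2\in L^4(H^1)$, and $\hat u\nabla\g_2\in L^2(Q)^n$ by \eqref{emb}.

Now take $\varphi_2=0$ in \eqref{adj}. Then $\g_1$ is the unique transposition solution of the backward Stokes problem with right-hand side $\hat v-v_d+\hat u\nabla\g_2\in L^2(Q)^n$ and terminal value zero. It coincides with the strong solution, which has the stated regularity \cite[Chapter III]{Temam}.

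Finally, $\varphi=D\mathcal S(\hat\theta)h$ solves $\cL\varphi=(h,0,0,0)$. So \eqref{adj} gives $DJ(\hat\theta)h=\int_Q(\g_1+\beta\hat\theta)\cdot h$, and \eqref{VI} follows from the convexity of $\Uad$.
\end{proof}

\subsection{First--order optimality condition in pointwise form}\label{sec:point}
From now on (A1)--(A3) hold. For a fixed time $t$ we write $a=\theta_{min}(t)$, $b=\theta_{max}(t)$, $\g=\g_1(t)\in\cV$ and
\[
K=\{\zeta\in\cH:a\le\zeta\le b\},\qquad P\zeta=\max\{a,\min\{\zeta,b\}\}.
\]
Elements of $\cH$ are extended by zero. After halving $\delta$ and enlarging $M$, we may assume that $a$ and $b$ are defined on $\mathbb R^n$ and satisfy (A3) there. We study the inequality
\begin{equation}\label{VIt}
\theta\in K,\qquad(\g+\beta\theta,\zeta-\theta)\ge0\quad\text{for all }\zeta\in K.
\end{equation}
Constants may depend on $\Omega,\beta,\sigma,\delta,M$ and $\max_t\|\g_1(t)\|_\cV$, but not on $t$. Assumption (A3) with $\sigma>1$ implies (A3) with $\sigma=1$, so in this subsection we take $\sigma\le1$.

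For $z\in L^\infty(\Omega)$ and $x\in\Omega$, we write $z^*(x)=c$ if $r^{-n}\int_{B_r(x)}|z-c|\to0$ as $r\to0$.

\begin{definition}
A function $\pi\in BV(\Omega)$ is a \emph{control pressure} for $\theta\in K$ if the vector measure
\begin{equation}\label{xi}
\xi=-(\g+\beta\theta)\,dx-D\pi
\end{equation}
satisfies, for $i=1,\dots,n$,
\begin{equation}\label{compl}
\theta_i^*=b_i\quad\xi_i^+\text{-a.e. in }\Omega,\qquad\theta_i^*=a_i\quad\xi_i^-\text{-a.e. in }\Omega.
\end{equation}
The existence of these Lebesgue values is part of the requirement.
\end{definition}

We first construct admissible shifts. Let $Z\subset\Omega$ be compact, and let $d_s$ be the signed distance to $\partial\Omega$, positive outside $\Omega$. Choose $N\in C_c^\infty(\mathbb R^n)^n$ with $N=0$ near $Z$ and $N=4\nabla d_s$ near $\partial\Omega$. For $r>0$, $k\in\mathbb R^n$ with $|k|\le r$, and $\zeta\in K$, set
\[
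\Phi_{r,k}(x)=x+k+rN(x),\qquad\zeta^{r,k}=\frac{\operatorname{adj}(I+rDN)}{1+C_0r^\sigma}\,\zeta\circ\Phi_{r,k}.
\]

\begin{lemma}\label{lem:shift}
There are $C_0,C,r_0>0$, depending also on $N$, with the following properties for $r\le r_0$. The field $\zeta^{r,k}$ belongs to $K$ and vanishes where $d_s\ge-r$. If $\theta$ solves \eqref{VIt}, then
\begin{equation}\label{rate}
0\le(\g+\beta\theta,\theta^{r,k}-\theta)\le Cr^\sigma,\qquad\beta\|\theta\circ\Phi_{r,k}-\theta\|_{L^2(\mathbb R^n)}^2\le Cr^\sigma.
\end{equation}
\end{lemma}
\begin{proof}
For small $r$, $\Phi=\Phi_{r,k}$ is a diffeomorphism of $\mathbb R^n$. Near $\partial\Omega$ we have $d_s\circ\Phi\ge d_s+3r-Cr^2$. Hence $\zeta\circ\Phi=0$ where $d_s\ge-r$. For $\phi\in C_c^\infty(\mathbb R^n)$, a change of variables gives
\[
\int(\operatorname{adj}D\Phi)(\zeta\circ\Phi)\cdot\nabla\phi=\int\zeta\cdot\nabla(\phi\circ\Phi^{-1})=0,
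\]
so $\zeta^{r,k}\in\cH$. Since $a\le\zeta\le b$ on all of $\mathbb R^n$, the field $(\operatorname{adj}D\Phi)\,\zeta\circ\Phi$ lies between $a-C_1r^\sigma$ and $b+C_1r^\sigma$. With $C_0=C_1/\delta$ we get $\zeta^{r,k}\in K$.

Let $E(\zeta)=(\g,\zeta)+\frac\beta2\|\zeta\|^2$. We have
\[
|\theta^{r,k}-\theta\circ\Phi|\le Cr^\sigma,\qquad\det D\Phi=1+O(r),\qquad\|\g\circ\Phi^{-1}-\g\|_{L^2(\mathbb R^n)}\le Cr\|\g\|_\cV.
\]
Changing variables in both terms of $E(\theta\circ\Phi)$, we obtain
\[
(\g+\beta\theta,\theta^{r,k}-\theta)+\frac\beta2\|\theta^{r,k}-\theta\|^2=E(\theta^{r,k})-E(\theta)\le Cr^\sigma.
\]
The first term is nonnegative by \eqref{VIt}, and \eqref{rate} follows.
\end{proof}

For a finite vector measure $\xi$ on $\Omega$ let
\[
\Sigma(\xi)=\sum_i\Big(\int b_i\,d\xi_i^+-\int a_i\,d\xi_i^-\Big)=\sup\Big\{\int\phi\cdot d\xi:\ \phi\in C_c^\infty(\Omega)^n,\ a\le\phi\le b\Big\}.
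\]
The second equality holds because $a$ and $b$ are continuous and enclose zero strictly. It shows that $\Sigma$ is convex, and lower semicontinuous under convergence in distributions.

\begin{lemma}\label{lem:compl}
Let $\theta\in K$ and $\pi\in BV(\Omega)$, and define $\xi$ by \eqref{xi}.
\begin{enumerate}
\item[(i)] If $\theta$ solves \eqref{VIt} and $\Sigma(\xi)\le-(\g+\beta\theta,\theta)$, then $\pi$ is a control pressure for $\theta$.
\item[(ii)] If $\pi$ is a control pressure for $\theta$, then $\theta$ solves \eqref{VIt}.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\varrho_r$ be the standard radial mollifier, which is positive in $B_r$. For $\zeta\in K$ put $\zeta^r=\int\zeta^{r,k}\varrho_r(k)\,dk$. Then $\zeta^r\in K\cap C_c^\infty(\Omega)^n$ and $\zeta^r\to\zeta$ in $L^2$. On $Z$ we have $\zeta^r=(1+C_0r^\sigma)^{-1}\varrho_r*\zeta$. As $\zeta^r$ is divergence free,
\begin{equation}\label{pair}
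\int\zeta^r\cdot d\xi=-(\g+\beta\theta,\zeta^r).
\end{equation}

(i) By \eqref{pair} and the average of \eqref{rate} over $k$,
\[
\sum_i\Big(\int(b_i-\theta_i^r)\,d\xi_i^++\int(\theta_i^r-a_i)\,d\xi_i^-\Big)\le(\g+\beta\theta,\theta^r-\theta)\le Cr^\sigma.
\]
The integrands are nonnegative, and the right-hand side is summable over $r=2^{-j}$. Along this sequence, therefore, $\theta_i^r\to b_i$ holds $\xi_i^+$-a.e. Since $b_i$ is continuous, $\varrho_r*(b_i-\theta_i)(x)\to0$ along the sequence for $\xi_i^+$-a.e.\ $x\in Z$. Now $b_i-\theta_i\ge0$ and $\varrho_r\ge cr^{-n}$ on $B_{r/2}$. Comparing an arbitrary radius with the next dyadic one, we conclude that $\theta_i^*(x)=b_i(x)$. The argument for $\xi_i^-$ is the same. Exhausting $\Omega$ by countably many sets $Z$ gives \eqref{compl}.

(ii) For $\zeta\in K$, \eqref{pair} gives $-(\g+\beta\theta,\zeta)\le\Sigma(\xi)$. For $\zeta=\theta$, we use \eqref{compl} and dominated convergence on $Z$, and the bound $|\theta_i^r|\le M$ elsewhere. This gives
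\[
-(\g+\beta\theta,\theta)\ge\Sigma(\xi)-2M\sum_i|\xi_i|(\Omega\setminus Z).
\]
Let $Z$ increase to $\Omega$ and compare the two inequalities.
\end{proof}

\begin{thm}\label{thm:point}
Assume (A1)--(A3), and let $\hat\theta\in\Uad$ have the adjoint velocity $\g_1$. Then \eqref{VI} holds if and only if there is $\pi\in L^{3/2}(Q)$ such that $\esssup_t\|\pi(t)\|_{BV(\Omega)}<\infty$ and $\pi(t)$ is a control pressure for $\hat\theta(t)$ for a.e.\ $t$. In particular, every locally optimal control has such a pressure.

In this case, let $\nabla\pi$ be the density of the absolutely continuous part of $D\pi$. For a.e.\ $t$ the following holds a.e.\ in $\Omega$. If $\beta>0$, then $\hat\theta$ is given by \eqref{formula}. If $\beta=0$, then $\hat\theta_i=\theta_{max,i}$ where $(\g_1+\nabla\pi)_i<0$, and $\hat\theta_i=\theta_{min,i}$ where $(\g_1+\nabla\pi)_i>0$.
\end{thm}
\begin{proof}
Step 1: Penalization. Put $g=\hat\theta-(\g_1+\beta\hat\theta)\in L^\infty(\cH)$. At a fixed time, let $\theta_\ep$ minimize
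\[
\frac12\|\zeta-g\|^2+\frac1{2\ep}\|\zeta-P\zeta\|^2\qquad\text{over }\zeta\in\cH.
\]
Since $\cH^\perp=\nabla H^1(\Omega)$, there is $\pi_\ep\in H^1(\Omega)$ of mean zero with
\begin{equation}\label{pen}
\theta_\ep+\xi_\ep+\nabla\pi_\ep=g,\qquad\xi_\ep=(\theta_\ep-P\theta_\ep)/\ep.
\end{equation}
By strong monotonicity, $\theta_\ep$ is a Lipschitz function of $(g,a,b)$ in the $L^2$ norms. So $\theta_\ep$, $\xi_\ep$ and $\pi_\ep$ are measurable in $t$.

Let $\Pi_K$ be the $L^2$ projection onto $K$. The minimum above is at most $\frac12\|\Pi_Kg-g\|^2$. Hence every weak limit point of $\theta_\ep$ as $\ep\to0$ lies in $K$ and equals $\Pi_Kg$. The norms $\|\theta_\ep-g\|$ converge too, so $\theta_\ep\to\Pi_Kg$ strongly.

Thus $t\mapsto\Pi_{K(t)}g(t)$ is measurable, and it is the projection of $g$ onto $\Uad$. Consequently, \eqref{VI} holds if and only if $\hat\theta(t)=\Pi_{K(t)}g(t)$ for a.e.\ $t$, that is, if and only if $\hat\theta(t)$ solves \eqref{VIt} for a.e.\ $t$. With Lemma \ref{lem:compl}(ii), this proves the ``if'' part.

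Step 2: Passage to the limit. Assume \eqref{VI}. By the definition of $\xi_\ep$ and by \eqref{pen},
\begin{equation}\label{L1}
\delta\|\xi_\ep\|_{L^1}\le\Sigma(\xi_\ep)\le(\xi_\ep,\theta_\ep)=(g-\theta_\ep,\theta_\ep)\le\|g\|^2.
\end{equation}
This also shows that $\|\theta_\ep\|\le\|g\|$. So $\pi_\ep$ is bounded in $L^\infty(W^{1,1})$, and along a sequence $\ep\to0$ it converges weakly in $L^{3/2}(Q)$ to some $\pi$. By Mazur's lemma, suitable convex combinations of the tails of this sequence converge to $\pi(t)$ in $L^{3/2}(\Omega)$ for a.e.\ $t$.

For such $t$ we have $\|\pi(t)\|_{BV}\le C$. The same combinations of $\xi_\ep(t)$ converge in distributions to $g-\hat\theta-D\pi$, which is the measure $\xi$ of \eqref{xi}. From \eqref{L1} and the properties of $\Sigma$,
\[
\Sigma(\xi)\le(g-\hat\theta,\hat\theta)=-(\g_1+\beta\hat\theta,\hat\theta).
\]
By Lemma \ref{lem:compl}(i), $\pi(t)$ is a control pressure.

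Step 3: The absolutely continuous part of $\xi$ has the density $-(\g_1+\beta\hat\theta+\nabla\pi)$. By \eqref{compl}, up to null sets, its $i$-th component is positive only where $\hat\theta_i=b_i$ and negative only where $\hat\theta_i=a_i$. This gives the remaining assertions.
\end{proof}

\subsection{Regularity of the optimal control}
For $0<s<1$ we use the Besov space $B^s_{2,\infty}(\Omega)=(L^2(\Omega),H^1(\Omega))_{s,\infty}$. It embeds into $H^{s'}(\Omega)$ for all $s'<s$. It contains the restriction of every $z\in L^2(\mathbb R^n)$ with $\|z(\cdot+h)-z\|_{L^2(\mathbb R^n)}\le C|h|^s$.

For $n=2$, let $\nabla^\perp\psi=(\partial_2\psi,-\partial_1\psi)$ and $\curl\zeta=\partial_1\zeta_2-\partial_2\zeta_1$. Then $K=\nabla^\perp K'$, where
\[
K'=\{\psi\in W^{1,\infty}(\Omega):\ \psi\text{ is locally constant on }\partial\Omega,\ a'\le\nabla\psi\le b'\}
\]
with $a'=(-b_2,a_1)$ and $b'=(-a_2,b_1)$. The next lemma smooths an element of $K'$ while violating the bounds only by $O(\ep)$.

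\begin{lemma}\label{lem:smooth}
Let $n=2$. Suppose that $a\le-\delta$ and $b\ge\delta$, that the components of $a,b$ have $C^{0,1}$ norms at most $M$, and that their second derivatives are bounded by $M_2\ge1$. Let $\psi\in K'$. For all sufficiently small $\ep>0$ there is $\psi_\ep\in H^3(\Omega)$ with $\psi_\ep=\psi$ on $\partial\Omega$ and
\[
|\psi_\ep-\psi|\le C\sqrt\ep,\qquad\Big|\Delta\psi_\ep-\frac{\psi_\ep-\psi}\ep\Big|\le C,\qquad a'-CM_2\ep\le\nabla\psi_\ep\le b'+CM_2\ep.
\]
The constant $C$ depends only on $\Omega$, $\delta$ and $M$.
\end{lemma}
\begin{proof}
Step 1: Construction. Let $\tau$ be smooth, odd and nondecreasing, with $\tau=1$ on $[1,\infty)$. Put $\Gamma(s)=s/\ep+L\tau(s/\ep^2)$, where $L=L(\Omega,\delta,M)\ge1$ is fixed in Step 2. Minimization of a convex functional gives a solution of
\[
\Delta\psi_\ep=\Gamma(\psi_\ep-\psi)\ \text{ in }\Omega,\qquad\psi_\ep=\psi\ \text{ on }\partial\Omega.
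\]
The right-hand side is in $H^1$ and the boundary values are locally constant. Hence $\psi_\ep\in H^3(\Omega)\subset C^1(\overline\Omega)$. The second estimate holds with $C=L$.

We shall use the following form of the maximum principle. If $z\in H^2(U)$ satisfies $z\le0$ on $\partial U$ and $\Delta z\ge0$ a.e.\ on $\{z>0\}$, then $z\le0$. This follows by testing with $z^+$.

Let $\ell\le C$ be a Lipschitz constant of $\psi$ on $\overline\Omega$, let $y\in\Omega$, and put
\[
W(x)=\psi(y)+\ell\big(\sqrt{|x-y|^2+\ep}+2\sqrt\ep\big).
\]
Then $W\ge\psi+2\ell\sqrt\ep$. On $\{\psi_\ep>W\}$ we thus have $\Delta\psi_\ep\ge2\ell/\sqrt\ep\ge\Delta W$. So $\psi_\ep(y)\le W(y)=\psi(y)+3\ell\sqrt\ep$. The lower bound is symmetric, and the first estimate follows.

Step 2: The gradient on $\partial\Omega$. Let $\nu$ be the inner unit normal, $c_0=\delta/(4M)\le1/4$, $x_0\in\partial\Omega$ and $\{i,j\}=\{1,2\}$. Suppose first that $\nu_i(x_0)\ge c_0$. There is $\rho\in(0,1/M_2]$, independent of $x_0$, such that an arc of $\partial\Omega$ through $x_0$ is a graph $x_i=h(x_j)$ over $|x_j-x_{0,j}|\le\rho$, with $|h'|+|h''|\le C$, and such that
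\[
U=\{x:\ |x_j-x_{0,j}|<\rho,\ 0<x_i-h(x_j)<\rho\}\subset\Omega.
\]
Let $W_0(x)$ be the integral of $b_i'$ in the $i$-th variable from $h(x_j)$ to $x_i$. Since $\psi$ is constant on the arc and $\partial_i\psi\le b_i'$, we have $\psi\le\psi(x_0)+W_0$ in $U$. Second derivatives of $b_i'$ enter $\Delta W_0$ only under the integral sign, so $|\Delta W_0|\le C+M_2\rho\le C+1$. Fix $L\ge1$, independently of $M_2$, with $\Delta W_0+4\le L$. With $d=\dist(\cdot,\partial\Omega)$, define
\[
W=\psi(x_0)+W_0+|x-x_0|^2+L\big(\ep^2-((\ep-d)^+)^2\big)\in W^{2,\infty}(U).
\]
On the arc, $W\ge\psi=\psi_\ep$. On the rest of $\partial U$ we have $|x-x_0|\ge c\rho$, so $W\ge\psi_\ep$ for small $\ep$ by Step 1. Consider now the set $\{\psi_\ep>W\}$. Where $d>\ep$, we have $\psi_\ep-\psi>\ep^2$, and hence $\Delta\psi_\ep\ge L\ge\Delta W$. Where $d<\ep$, we have for small $\ep$
\[
\Delta W\le L+L\big(-2+2(\ep-d)\Delta d\big)\le0\le\Delta\psi_\ep.
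\]
Therefore $\psi_\ep\le W$ in $U$, with equality at $x_0$. It follows that
\[
\partial_i\psi_\ep(x_0)\le\partial_iW(x_0)\le b_i'(x_0)+2L\ep.
\]
The hypotheses are invariant under $\psi\mapsto-\psi$ and under $x_i\mapsto-x_i$, with the corresponding changes of the bounds and the domain. Hence
\begin{equation}\label{bdry}
a_i'(x_0)-2L\ep\le\partial_i\psi_\ep(x_0)\le b_i'(x_0)+2L\ep
\end{equation}
whenever $|\nu_i(x_0)|\ge c_0$.

If $|\nu_i(x_0)|<c_0$, then $|\nu_j(x_0)|\ge1/2$, so \eqref{bdry} holds for the index $j$. The vector $\nabla\psi_\ep(x_0)$ is parallel to $\nu(x_0)$. Thus $|\partial_i\psi_\ep(x_0)|\le2c_0(M+2L\ep)\le\delta$ for small $\ep$, and \eqref{bdry} holds in this case too.

Step 3: The gradient in $\Omega$. By \eqref{bdry}, $z=\partial_i\psi_\ep-b_i'-2(L+M_2)\ep$ is nonpositive on $\partial\Omega$. On $\{z>0\}$ we have $\partial_i\psi_\ep-\partial_i\psi\ge2M_2\ep$. Since $\Gamma'\ge1/\ep$, it follows that
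\[
\Delta z=\Gamma'(\psi_\ep-\psi)(\partial_i\psi_\ep-\partial_i\psi)-\Delta b_i'\ge0
\]
a.e.\ on this set. So $z\le0$. The lower bound is symmetric.
\end{proof}

\begin{thm}\label{thm:reg}
Assume (A1)--(A3) and $\beta>0$. Let $\hat\theta\in\Uad$ satisfy \eqref{VI}, as every locally optimal control does.
\begin{enumerate}
\item[(i)] If $n\in\{2,3\}$ and $\sigma\le1$, or if $n=2$ and $\sigma<2$, then
$\esssup_t\|\hat\theta(t)\|_{B^{\sigma/2}_{2,\infty}(\Omega)}<\infty$.
\item[(ii)] If $n=2$ and $\sigma=2$, then $\hat\theta\in L^\infty(0,T;H^1(\Omega)^2)\cap L^2(0,T;W^{1,p}(\Omega)^2)$ for all $p<\infty$.
\item[(iii)] If the bounds do not depend on $t$, then $\hat\theta\in H^1(0,T;\cH)$. If in addition $n=2$ and $\sigma=2$, then $\hat\theta\in H^1(Q)^2$.
\end{enumerate}
\end{thm}
\begin{proof}
For a.e.\ $t$, the field $\theta=\hat\theta(t)$ solves \eqref{VIt}.

Step 1: The case $\sigma\le1$. Let $h\in\mathbb R^n$ be small and $r=|h|$. Apply \eqref{rate}, for one fixed $N$, with $k=h$ and with $k=0$. Since $\Phi_{r,h}=\Phi_{r,0}+h$, the substitution $y=\Phi_{r,0}(x)$ gives
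\[
\|\theta(\cdot+h)-\theta\|_{L^2(\mathbb R^n)}\le C\|\theta\circ\Phi_{r,h}-\theta\circ\Phi_{r,0}\|_{L^2(\mathbb R^n)}\le C|h|^{\sigma/2}.
\]

Step 2: The case $n=2$, $\sigma=2$. For bounds as in Lemma \ref{lem:smooth}, $2\le p<\infty$ and $\g\in\cV\cap W^{1,p}$, we show that
\begin{equation}\label{W1p}
\|\theta\|_{W^{1,p}}\le C_p\big(M_2+\|\g\|_{W^{1,p}}\big),\qquad\|\theta\|_{H^1}^2\le CM_2,
\end{equation}
with constants independent of $M_2$. Write $\theta=\nabla^\perp\psi$ with $\psi\in K'$ of mean zero, so that $|\psi|\le C$. Put $\omega=-\beta^{-1}\curl\g$. As $\g$ vanishes on $\partial\Omega$, \eqref{VIt} becomes
\begin{equation}\label{VIpsi}
(\nabla\psi,\nabla(\chi-\psi))\ge(\omega,\chi-\psi)\qquad\text{for all }\chi\in K'.
\end{equation}
By Lemma \ref{lem:smooth}, there is $\kappa=CM_2$ such that $\phi=\psi_\ep/(1+\kappa\ep)\in K'$. Put $e=(\phi-\psi)/\ep$ and $\kappa'=\kappa/(1+\kappa\ep)$. The same lemma gives
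\begin{equation}\label{e}
|\Delta\phi-e-\kappa'\psi|\le C\ \text{ in }\Omega,\qquad e=-\kappa'\psi\ \text{ on }\partial\Omega.
\end{equation}

Let $G(e)=|e|^{p-2}e$. For small $s>0$, the gradient of $\psi+sG(e)$ is at almost every point a convex combination of $\nabla\psi$ and $\nabla\phi$, with weight $sG'(e)/\ep$ on the latter. So $\psi+sG(e)\in K'$. Moreover $\nabla(\phi-\psi)\cdot\nabla G(e)\ge0$. Hence \eqref{VIpsi} yields $(\omega,G(e))\le(\nabla\phi,\nabla G(e))$. We integrate by parts and use $|\nabla\phi|\le C$ and \eqref{e}:
\begin{equation}\label{key}
(\Delta\phi+\omega,G(e))\le\int_{\partial\Omega}G(e)\,\nabla\phi\cdot\vec n\le C_pM_2^{p-1}.
\end{equation}
Eliminating $\Delta\phi$ by \eqref{e}, we get
\[
\|e\|_{L^p}^p\le(\|\omega\|_{L^p}+CM_2)\|e\|_{L^p}^{p-1}+C_pM_2^{p-1}.
\]
Thus $\|e\|_{L^p}$ and $\|\Delta\phi\|_{L^p}$ are at most $C_p(M_2+\|\omega\|_{L^p})$.

For $p=2$ we can eliminate $e$ from \eqref{key} instead. We have $\|\omega\|\le C$, and $|(\Delta\phi,\psi)|\le C$ by integration by parts. This gives $\|\Delta\phi\|^2\le CM_2+C\|\Delta\phi\|$, so $\|\Delta\phi\|^2\le CM_2$.

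As $\ep\to0$, $\phi$ tends to $\psi$ uniformly, and both bounds pass to $\Delta\psi$. The boundary values of $\psi$ are bounded and locally constant. So \eqref{W1p} follows from the $W^{2,p}$ estimate for the Dirichlet problem. In view of Theorem \ref{thm:adj} and $H^2\hookrightarrow W^{1,p}$, this proves (ii).

Step 3: The case $n=2$, $1<\sigma<2$. For $0<r\le1$, let $\vartheta_r$ solve \eqref{VIt} with the bounds $\varrho_r*a$ and $\varrho_r*b$. They differ from $a$ and $b$ by at most $Cr^\sigma$, because $\varrho_r$ is even. They satisfy the hypotheses of Lemma \ref{lem:smooth} with $M_2=Cr^{\sigma-2}$, and with $\delta,M$ independent of $r$. After division by $1+Cr^\sigma$, each of $\theta$ and $\vartheta_r$ is admissible in the inequality for the other. Adding the two inequalities gives $\beta\|\theta-\vartheta_r\|^2\le Cr^\sigma$. With the second estimate in \eqref{W1p},
\[
\|\theta-\vartheta_r\|+r\|\vartheta_r\|_{H^1}\le Cr^{\sigma/2}.
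\]
So $\theta$ is bounded in $(L^2,H^1)_{\sigma/2,\infty}$, which completes (i).

Step 4: In case (iii), $\hat\theta(t)=\Pi_K(-\g_1(t)/\beta)$ with a fixed set $K$. The map $\Pi_K$ is nonexpansive, and $\g_1\in H^1(0,T;\cH)$. Together with (ii), this proves (iii).
\end{proof}

\subsection{Regularity of the control pressure}
In a convex planar domain with constant bounds, the $L^1$ estimate \eqref{L1} can be improved to $L^2$. The reason is the following error bound.

\begin{lemma}\label{lem:error}
Let $\Omega\subset\mathbb R^2$ be convex, and let $R=R_1\times R_2$, where $R_i=[a_i',b_i']$ with constants $a_i'<0<b_i'$. For each $\chi\in H_0^1(\Omega)$ there is $\phi\in H_0^1(\Omega)$ with $\nabla\phi\in R$ a.e.\ and
\[
\|\chi-\phi\|\le C_\Omega\|\dist(\nabla\chi,R)\|.
\]
\end{lemma}
\begin{proof}
Extend $\chi$ by zero to an open square $I\times I\supset\overline\Omega$, and put $e_i=\dist(\partial_i\chi,R_i)$.

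Step 1: The bounds on the gradient. Let $\Pi_i$ be the $L^2(I)$ projection onto the set of $y\in H^1(I)$ with $y'\in R_i$ a.e. Integrating the truncation of $y'$ to $R_i$, we see that
\begin{equation}\label{oneD}
\|y-\Pi_iy\|_{L^2(I)}\le|I|\,\|\dist(y',R_i)\|_{L^2(I)}\qquad\text{for }y\in H^1(I).
\end{equation}
Let $y,z\in L^2(I)$, $c\in\mathbb R$ and $\eta=(\Pi_iy-\Pi_iz-c)^+$. The functions $\Pi_iy-\eta=\min\{\Pi_iy,\Pi_iz+c\}$ and $\Pi_iz+\eta=\max\{\Pi_iz,\Pi_iy-c\}$ have derivatives in $R_i$. Inserting them into the two projection inequalities and adding, we get $\int_I(\Pi_iy-\Pi_iz)\eta\le\int_I(y-z)\eta$. Hence
\begin{equation}\label{contr}
\|(\Pi_iy-\Pi_iz-c)^+\|_{L^2(I)}\le\|(y-z-c)^+\|_{L^2(I)}.
\end{equation}

Suppose that $\Pi_i$ is applied to a function in $H^1(I\times I)$ along all lines in the $i$-th direction, and let $j\ne i$. The result is again in $H^1$, since $\Pi_i$ is nonexpansive. Use \eqref{contr} on two lines at distance $h$, once with $c=hb_j'$ and once, in the opposite order, with $c=-ha_j'$. Dividing by $h$, integrating the squares over the lines and letting $h\to0$, we see that the $L^2$ distance of the $j$-th derivative from $R_j$ does not increase.

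Now apply $\Pi_1$ to $\chi$, and then $\Pi_2$. By this observation and \eqref{oneD}, the resulting function $\tilde\chi$ satisfies $\nabla\tilde\chi\in R$ and $\|\tilde\chi-\chi\|\le|I|(\|e_1\|+\|e_2\|)$.

Step 2: The boundary condition. Let $H(z)=\max_{q\in R}q\cdot z$ and
\[
d_+(x)=\min_{y\notin\Omega}H(x-y),\qquad d_-(x)=-\min_{y\notin\Omega}H(y-x).
\]
Both functions vanish outside $\Omega$, and $d_-\le0\le d_+$. Their gradients lie in $R$, because $H$ is subadditive.

For $x\in\Omega$, the set $\{y:H(x-y)\le d_+(x)\}$ is a quadrilateral with vertices on the two coordinate lines through $x$. Its interior lies in $\Omega$, but the closed quadrilateral does not. Since $\Omega$ is convex, some vertex $y$ lies on $\partial\Omega$. Therefore, for a.e.\ $x\in\Omega$,
\[
\chi(x)-d_+(x)=\chi(x)-\chi(y)-H(x-y)\le\int_Ie_1(s,x_2)\,ds+\int_Ie_2(x_1,s)\,ds.
\]
So $\|(\chi-d_+)^+\|\le|I|(\|e_1\|+\|e_2\|)$, and likewise for $(d_--\chi)^+$. The function $\phi=\max\{d_-,\min\{\tilde\chi,d_+\}\}$ has the required properties, since
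\[
|\phi-\chi|\le|\tilde\chi-\chi|+(\chi-d_+)^++(d_--\chi)^+.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:press}
Assume (A1)--(A3). Let $n=2$, let $\Omega$ be convex, and let the bounds be independent of $x$. If $\hat\theta\in\Uad$ satisfies \eqref{VI}, then the pressure in Theorem \ref{thm:point} can be chosen with $\pi\in L^\infty(0,T;H^1(\Omega))$, and hence with $\xi\in L^\infty(0,T;L^2(\Omega)^2)$.
\end{thm}
\begin{proof}
We use the notation of the proof of Theorem \ref{thm:point}, with $\theta=\hat\theta(t)$. The field $g-\theta=-(\g+\beta\theta)$ is bounded in $H^1$ uniformly in $t$. This follows from Theorem \ref{thm:adj}, together with Theorem \ref{thm:reg}(ii) if $\beta>0$.

Write $\theta_\ep=\nabla^\perp\chi$ with $\chi\in H_0^1(\Omega)$, and take $\phi$ from Lemma \ref{lem:error}. Since $\nabla^\perp\phi\in K$, \eqref{VIt} gives
\[
(g-\theta,\theta_\ep-\theta)\le(g-\theta,\nabla^\perp(\chi-\phi))=(\curl(g-\theta),\chi-\phi)\le C\|\theta_\ep-P\theta_\ep\|=C\ep\|\xi_\ep\|.
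\]
On the other hand $\xi_\ep\cdot(P\theta_\ep-\theta)\ge0$, so by \eqref{pen},
\[
\ep\|\xi_\ep\|^2\le(\xi_\ep,\theta_\ep-\theta)=(g-\theta_\ep,\theta_\ep-\theta)\le(g-\theta,\theta_\ep-\theta).
\]
Thus $\|\xi_\ep\|\le C$. By \eqref{pen}, $\pi_\ep$ is bounded in $L^\infty(H^1)$, and so is its limit.
\end{proof}

\subsection{Sharpness of the results}
\begin{thm}\label{thm:sharp}
Let $\Omega\subset\mathbb R^n$, $n=2,3$, be any smooth bounded domain. Let $\mu,\lambda,\beta>0$, $\alpha\ge0$, $v_0=0$ and $u_0=u_d=0$. In each of the following cases there are a target $v_d\in L^2(0,T;\cV)$ and a positive function $b_0$ on $\overline\Omega$ such that $\mathcal{(OP)}$, with the constraints $|\theta_i|\le b_0$, has a unique optimal control $\hat\theta$ with the stated property for a.e.\ $t\in(0,T/2)$.
\begin{enumerate}
\item[(i)] $b_0\in C^\infty(\overline\Omega)$, and $\hat\theta(t)$ has no control pressure in $W^{1,1}(\Omega)$.
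\item[(ii)] For a prescribed $\sigma\in(0,2]$, $b_0\in\Lambda^\sigma(\overline\Omega)$, and $\hat\theta(t)\notin H^s(\Omega)^n$ for every $s>\sigma/2$.
\end{enumerate}
\end{thm}
\begin{proof}
Step 1: Reduction to a fixed time. Since $u_0=0$, every state has $u=0$, and $v$ solves the Stokes system with force $\theta$. So $J$ is strictly convex, and \eqref{VI} characterizes its minimizer.

Let $b_0$ and a divergence-free $g\in C_c^\infty(\Omega)^n$ be given. Choose a smooth function $\kappa$ with $\kappa=1$ on $[0,T/2]$ and $\kappa(T)=0$. Put
\[
\hat\theta(t)=\Pi_K(\kappa(t)g),\qquad\g_1=-\beta\kappa g,\qquad v_d=\hat v+\partial_t\g_1+\mu\Delta\g_1,
\]
where $\hat v$ is the velocity generated by $\hat\theta$. Then $\g_1$ is the adjoint velocity and \eqref{VI} holds. Hence the optimal control equals $\Pi_Kg$ on $(0,T/2)$. After dividing $\pi$ and $\xi$ by $\beta$, relation \eqref{xi} reads $\xi=g-\theta-D\pi$ at these times.

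We choose coordinates with $\overline B_{3\rho}=\overline B_{3\rho}(0)\subset\Omega$ and unit vectors $\mathbf e_i$. Fix a smooth function $h$ that vanishes on $\overline B_\rho$ and is positive elsewhere. Let $G\in C_c^\infty(B_\rho)^n$, and let $\theta^\flat$ be smooth and divergence free. Write $G=G_0+\nabla q_0$, with $G_0\in\cH$ and $q_0$ smooth on $\overline\Omega$. By cutting off a stream function or vector potential of $\theta^\flat+G_0$ in $B_{3\rho}$, we find a divergence-free $g\in C_c^\infty(\Omega)^n$ with
\begin{equation}\label{gflat}
g-G_0=\theta^\flat\quad\text{in }B_{2\rho}.
\end{equation}

Step 2: Proof of (i). Let $y=x_1+x_2$. Put $\theta^\flat_2=1-y^2/2$, and $\theta_i^\flat=1+y^2/2$ for $i\ne2$. This field is divergence free. Denote by $x'$ the variables other than $x_2$. Take a smooth $j(x')\ge0$ with $j(0)>0$ and support in $|x'|<\rho/4$. Take a smooth $\eta(x_2)\ge0$ with support in $|x_2|<\rho/2$ and $\eta=1$ for $|x_2|\le\rho/3$. Choose $m\in C_c^\infty(B_\rho)$ with $m\ge|\nabla(j\eta)|$, and set
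\[
q=j\eta\,\mathbf 1_{\{y>0\}},\qquad G=m\sum_{i\ne2}\mathbf e_i-j\eta'\,\mathbf 1_{\{y>0\}}\,\mathbf e_2.
\]
The field $G$ is smooth, because $j\eta'$ vanishes near $\{y=0\}$. With $g$ from \eqref{gflat}, put
\[
\theta=g-G_0,\qquad\pi=-q-q_0,\qquad b_0=1+y^2/2+Lh.
\]
For large $L$ we have $|\theta_i|<b_0$ outside $\overline B_\rho$ for all $i$. In $\overline B_\rho$ we have $\theta_i=b_0$ for $i\ne2$, while $\theta_2=b_0$ on $\{y=0\}$ and $|\theta_2|<b_0$ elsewhere.

The measure $\xi=G+Dq$ has nonnegative components supported in $B_\rho$. Its component $\xi_2$ is $j/\sqrt2$ times the surface measure of $\{y=0\}$. Thus \eqref{compl} holds, and $\theta=\Pi_Kg$ by Lemma \ref{lem:compl}(ii).

Suppose that $\tilde\pi\in W^{1,1}(\Omega)$ is a control pressure, with measure $\tilde\xi\in L^1$. By \eqref{compl}, $\tilde\xi_2=0$, and $\tilde\xi=0$ outside $\overline B_\rho$. So $D(\tilde\pi-\pi)=\xi-\tilde\xi$ vanishes on the connected set $\Omega\setminus\overline B_\rho$. Up to a constant, $\tilde\pi-\pi$ then has compact support, and its derivative has total integral zero. This gives $\xi_2(\Omega)=0$, a contradiction.

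Step 3: Proof of (ii). Let $0\le\eta\in C_c^\infty(B_\rho)$ with $\eta\not\equiv0$. Put $N_k=2^k$, $\omega_k=N_k\mathbf e_1+N_k^{1-\sigma/2}\mathbf e_2$ and
\[
\chi(x)=c\,\eta(x)\sum_{k\ge1}k^{-2}N_k^{-2}\cos(\omega_k\cdot x).
\]
The series converges in $C^2$. Fix $c>0$ so small that all second derivatives of $\chi$ are bounded by $1/8$. Let $\Delta'=\Delta-\partial_1^2$. The derivatives of order $l=0,1,2$ of the $k$-th term of $\Delta'\chi$ are $O(k^{-2}N_k^{l-\sigma})$. By interpolation, this term has norm $O(k^{-2})$ in $\Lambda^\sigma$. Hence $\Delta'\chi\in\Lambda^\sigma$.

Choose $m\in C_c^\infty(B_\rho)$ with $m\ge|\Delta\chi|$, and use \eqref{gflat} with $G=m\mathbf e_1$ and $\theta^\flat=\mathbf e_1$. Put
\[
\theta=g-G_0+(\Delta\chi)\mathbf e_1-\nabla\partial_1\chi,\qquad\pi=\partial_1\chi-q_0,\qquad b_0=1+\Delta'\chi+Lh.
\]
Then $\theta$ is continuous and lies in $\cH$. For large $L$ we have $|\theta_i|\le b_0$ for all $i$, and $\theta_1=b_0$ in $B_\rho$. Since $\xi=(m-\Delta\chi)\mathbf e_1$, Lemma \ref{lem:compl}(ii) gives $\theta=\Pi_Kg$.

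Up to a smooth function, $\theta_2$ equals $-z$, where $z=\partial_1\partial_2\chi$. We have $|\omega_k\pm\omega_l|\ge N_k/2$ for $l\ne k$. The Fourier transform $\mathcal F\eta$ decays rapidly, and $\mathcal F\eta(0)>0$. Hence, for large $k$,
\[
|\mathcal Fz(\omega_k)|=N_k^{2-\sigma/2}|\mathcal F\chi(\omega_k)|\ge c'k^{-2}N_k^{-\sigma/2}.
\]
The Fourier transform of a compactly supported $H^s$ function is $O(|\omega|^{-s})$. So $z\notin H^s$ for $s>\sigma/2$.
\end{proof}

\begin{remark}\label{rem:false}
The pressure cannot be dropped from \eqref{formula}, even for constant bounds. In Step 1 take $b_0=1$ and $g=(2+x_1)\mathbf e_1-x_2\mathbf e_2$ near the origin. For $t<T/2$, the truncation of $-\g_1/\beta=g$ equals $\mathbf e_1-x_2\mathbf e_2$ near the origin. It has divergence $-1$ there, so it is not the optimal control.
\end{remark}

\section*{Future scope}
Theorems \ref{thm:point}--\ref{thm:press} use the state equations only through \eqref{VI} and the regularity of $\g_1$ in Theorem \ref{thm:adj}. They therefore carry over to other flow control problems with the same admissible set and equally regular adjoint velocities. For $n=3$ we have not proved spatial regularity beyond the order $1/2$, however smooth the bounds are, and we have no analogue of Theorem \ref{thm:press}. Bounds that are merely measurable, or that do not enclose zero strictly, are covered only by Theorem \ref{thm:adj}. A natural next step is to use Theorems \ref{thm:reg} and \ref{thm:press} in error estimates for divergence-free discretizations of the control.

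\begin{thebibliography}{99}
\bibitem{Anz} G. Anzellotti, Pairings between measures and bounded functions and compensated compactness, Ann. Mat. Pura Appl. 135 (1983).
\bibitem{BS} H. Brezis, G. Stampacchia, Sur la r\'egularit\'e de la solution d'in\'equations elliptiques, Bull. Soc. Math. France 96 (1968).
\bibitem{CGN} A. Chambolle, M. Goldman, M. Novaga, Fine properties of the subdifferential for a class of one-homogeneous functionals, Adv. Calc. Var. 8 (2015).
\bibitem{CGRS} P. Colli, G. Gilardi, E. Rocca, J. Sprekels, Well-posedness and optimal control for a Cahn--Hilliard--Oono system with control in the mass term, arXiv:2108.03165.
\bibitem{CGSS} P. Colli, G. Gilardi, A. Signori, J. Sprekels, Optimal velocity control of a Brinkman--Cahn--Hilliard system with curvature effects, arXiv:2601.05820.
\bibitem{DEP} L. De Pascale, L. C. Evans, A. Pratelli, Integral estimates for transport densities, Bull. London Math. Soc. 36 (2004).
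\bibitem{DS} S. Dweik, F. Santambrogio, Summability estimates on transport densities with Dirichlet regions on the boundary via symmetrization techniques, arXiv:1606.00705.
\bibitem{FRS} S. Frigeri, E. Rocca, J. Sprekels, Optimal distributed control of a nonlocal Cahn--Hilliard/Navier--Stokes system in two dimensions, SIAM J. Control Optim. 54 (2016).
\bibitem{Ger} C. Gerhardt, Regularity of solutions of nonlinear variational inequalities with a gradient bound as constraint, Arch. Rational Mech. Anal. 58 (1975).
\bibitem{Jen} R. Jensen, Regularity for elastoplastic type variational inequalities, Indiana Univ. Math. J. 32 (1983).
\bibitem{Knees} D. Knees, Global regularity of the elastic fields of a power-law model on Lipschitz domains, Math. Methods Appl. Sci. 29 (2006).
\bibitem{KT} R. Kohn, R. Temam, Dual spaces of stresses and strains, with applications to Hencky plasticity, Appl. Math. Optim. 10 (1983).
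\bibitem{Kundu} A. Kundu, An optimal control problem for Stokes--Cahn--Hilliard--Oono equations with regular potential, arXiv:2605.09207.
\bibitem{OP} Y. Oono, S. Puri, Computationally efficient modeling of ordering of quenched phases, Phys. Rev. Lett. 58 (1987).
\bibitem{PS} A. Poiatti, A. Signori, Regularity results and optimal velocity control of the convective nonlocal Cahn--Hilliard equation in 3D, ESAIM Control Optim. Calc. Var. 30 (2024), 21.
\bibitem{RS} E. Rocca, J. Sprekels, Optimal distributed control of a nonlocal convective Cahn--Hilliard equation by the velocity in three dimensions, SIAM J. Control Optim. 53 (2015).
\bibitem{Saf} M. Safdari, Global optimal regularity for variational problems with nonsmooth non-strictly convex gradient constraints, arXiv:1807.01590.
\bibitem{Sav} G. Savar\'e, Regularity results for elliptic equations in Lipschitz domains, J. Funct. Anal. 152 (1998).
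\bibitem{Strang} G. Strang, Maximal flow through a domain, Math. Programming 26 (1983).
\bibitem{Temam} R. Temam, Navier--Stokes Equations: Theory and Numerical Analysis, AMS Chelsea, 2001.
\bibitem{Wil} G. H. Williams, Nonlinear nonhomogeneous elliptic variational inequalities with a nonconstant gradient constraint, J. Math. Pures Appl. 60 (1981).
\end{thebibliography}

\end{document}
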